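# Category coding with one hidden layer: Information cost of curved boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient coding of categories predicts that the neural Fisher information follows the categorical Fisher information. For two categories the latter has rank one, so an efficient code should keep one dimension of the stimulus and discard the others. Here we ask whether a single hidden layer can do this, if it is allowed any number of neurons.

We study the information that a code must retain about the stimulus in order to lose at most $D$ nats about the category. For two Gaussian categories with nested covariances in dimension $K$, two hidden layers need $\frac12\ln(1/D)+O(1)$. One layer of independent neurons with bounded gain needs $K$ times as much. The relevant dimension is then the rank of the *mean* categorical Fisher information.

We next allow monotone neurons with arbitrary weights and noise levels. In the plane the minimum is $\ln(1/D)-(1+o(1))\ln\ln(1/D)$. The second term shows that a single layer can discard an unbounded amount of irrelevant information. This amount is set by the logarithm of the planar Kakeya problem, and is attained by arranging thresholds as in a Besicovitch set. In dimension $K$, no choice of weights brings the ratio between one and two layers below $(K+1)/2$.

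## 1. Introduction

Learning a category improves discrimination across the category boundary relative to discrimination within a category [2]. Bonnasse-Gahot and Nadal [1] explain this effect with two Fisher information matrices. The categorical one, $F_{\rm cat}$, describes how class probabilities vary with the stimulus. The neural one, $F_{\rm code}$, describes how the neural response varies. Under an Information Bottleneck constraint [3], their asymptotic analysis gives the optimum $F_{\rm code}=\beta F_{\rm cat}$ (Ref. [1], Appendix E). Such a code is blind to displacements that leave the class probabilities unchanged.

That optimization treats $F_{\rm code}$ as a free function. However, a neuron in a first hidden layer responds identically on a whole hyperplane. If it is placed to resolve a curved boundary at one point, it also acts elsewhere, in a direction that may be irrelevant there. One may then ask how closely one layer can approach the optimal code.

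Several lines of work come near this question. Compression in trained networks has mostly been discussed numerically [4,5]. Zavatone-Veth et al. [6] describe the special form of the metric induced by a shallow network, and observe its expansion near boundaries. Radial functions give a classical depth separation [7], but that separation concerns width and disappears when width is free. The closest results are in distributed coding. Han and Kobayashi [8] determine when computing a function of two separately encoded sources is as costly as sending the sources. Misra, Goyal and Varshney [9] give a high-resolution theory with one quantizer per coordinate. In both cases the projections are fixed. Quantizers with freely chosen hyperplanes are considered in Ref. [10], under a constraint on their number. We are not aware of a lower bound on the retained information that separates one layer from two when the number, directions and noise of the neurons are all free.

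The paper is organized as follows. Section 2 defines the problem in terms of exact mutual informations. Section 3 assembles known facts into the two-layer benchmark. Section 4 treats one layer with bounded gain. Section 5 removes the bound on the gain and contains the main result. We discuss limitations in Sec. 6. The longer proofs are in the appendices.

## 2. General framework

### 2.1 Categories and coding cost

The stimulus $X\in\mathbb R^K$, $K\ge2$, is the input to the network. It has a positive continuous density $P$ and a category $Y=\pm$. Write $p(x)=P(+|x)$ and $L=\ln\frac{p}{1-p}$, so that
$$F_{\rm cat}=p(1-p)\,\nabla L\,\nabla L^{\mathsf T}.$$
A code is a random response $R$ that depends on $Y$ only through $X$. Its coding cost [1] is
$$\mathcal C=I[Y,X]-I[Y,R]=E\,D_{\rm KL}\big(P(Y|X)\,\|\,P(Y|R)\big).$$
For each class of codes we seek the infimum of $I[X,R]$ subject to $\mathcal C\le D$, as $D\to0$.

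Our main example is a pair of Gaussian categories for which $\Sigma_-^{-1}-\Sigma_+^{-1}$ is positive definite, with arbitrary means and positive priors. We call such categories *nested*. They include the circular and elliptic examples of Ref. [1]. After an affine change of coordinates,
$$L(x)=\tfrac12|x|^2+\text{const}.\tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $D$ or on the code.

### 2.2 One-layer codes

A *one-layer code* consists of finitely many neurons, independent given $x$. Neuron $i$ has a response density $Q_i(r\,|\,w_i\cdot x)$ with respect to some reference measure, where $|w_i|=1$. Its gain, bias, activation function and noise are all included in $Q_i$. Define
$$b_i(u,v)=-\ln\int\sqrt{Q_i(r|u)Q_i(r|v)}\,dr\ \in[0,\infty].$$
The overlap between the responses to two stimuli is then
$$\rho(x,x')=\int\sqrt{P(r|x)P(r|x')}\,dr=e^{-B(x,x')},\qquad B(x,x')=\sum_i b_i(w_i\cdot x,\,w_i\cdot x').$$

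We call a neuron *monotone* if
$$b(u_1,u_2)+b(u_2,u_3)\le b(u_1,u_3)\qquad\text{for }u_1\le u_2\le u_3.\tag{2}$$
For monotone neurons, $b_i$ grows with the interval, and $B$ is superadditive along every straight line.

Condition (2) holds whenever the likelihood ratio is monotone in some statistic of the response. Indeed, with $f_k=\sqrt{Q(\cdot|u_k)}$, the two brackets below then have the same sign, so
$$0\le\tfrac12\iint[f_1(r)f_2(r')-f_1(r')f_2(r)]\,[f_2(r)f_3(r')-f_2(r')f_3(r)]=\int f_1f_2\int f_2f_3-\int f_1f_3 .$$
This covers any monotone activation $f$, such as a sigmoid, a ReLU or a step, with Bernoulli, Poisson or additive Gaussian noise. It also covers the noise $r=f+\sigma\sqrt f\,z$ used in the simulations of Ref. [1], for which the statistic is $|r|$.

### 2.3 Three standard inequalities

Let $\tau(x)^2=E[(p(x)-P(+|R))^2\,|\,X=x]$. Then
$$\rho(x,x')\,|p(x)-p(x')|\le\tau(x)+\tau(x'),\qquad E\,\tau(X)^2\le\mathcal C/2.\tag{3}$$
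For the first inequality, insert $P(+|r)$ between $p(x)$ and $p(x')$ under the integral defining $\rho$, and apply Cauchy–Schwarz. The second is Pinsker's inequality.

Next, if $X'$ is an independent copy of $X$, the bound of Haussler and Opper [11] reads
$$I[X,R]\ge-E_X\ln E_{X'}\,\rho(X,X').\tag{4}$$
It follows from $I[X,R]\ge E\ln[q(X|R)/P(X)]$ with $q(x|r)\propto P(x)\sqrt{P(r|x)}$, and Jensen's inequality over $R$. We will apply it conditionally on a function $S$ of $X$, using $I[X,R]=I[S,R]+I[X,R\,|\,S]$.

Finally, the second derivative of $\ln(1+e^L)$ is at most $1/4$. Hence any estimator $\hat L(R)$ gives
$$\mathcal C\le\tfrac18E\big(\hat L(R)-L(X)\big)^2.\tag{5}$$

## 3. Two hidden layers: Matching the Fisher informations

A *logistic unit* is a binary neuron whose log odds of firing are an affine function of its inputs.

**Result 1.** *For nested Gaussian categories, the infimum of $I[X,R]$ over all codes with $\mathcal C\le D$ is $\frac12\ln(1/D)+O(1)$. The same value is reached by the second hidden layer of a network of logistic units with weights bounded by one.*

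*Proof.* The differential entropy $h(p(X))$ is finite, because $L(X)$ has a bounded density and a finite mean. By (3), $p(X)$ can be estimated from $R$ with mean squared error at most $D/2$. The Gaussian bound on conditional entropy gives
$$I[p(X),R]\ge h(p(X))-\tfrac12\ln(\pi eD).\tag{6}$$

Conversely, let $n=\lceil1/D\rceil$ units fire independently with probability $p(x)$. This code has exactly $F_{\rm code}=nF_{\rm cat}$. By Ref. [12], $n$ Bernoulli trials carry at most $\frac12\ln n+C$ nats about their common parameter, whatever its law. If $k$ units fire, put $\hat p=(k+1)/(n+2)$. Both $E[p/\hat p]$ and $E[(1-p)/(1-\hat p)]$ are at most $(n+2)/(n+1)$. Jensen's inequality gives $\mathcal C\le1/(n+1)<D$.

It remains to compute $L$ with a first layer. Logistic functions with weights bounded by one span a dense subspace of the continuous functions on any compact set [13]. Replacing each unit by many copies makes both the noise and the outgoing weights small. We thus obtain linear combinations $\hat L$ of first-layer activities that converge to $L(X)$ in probability. Feed $\hat L$ to the $n$ units. The law of $(Y,R)$ converges on a finite set, so the cost converges. Meanwhile $I[X,R]\le I[\hat L,R]\le\frac12\ln n+C$. ∎

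## 4. One hidden layer with bounded gain

We first consider wide layers whose neurons are not individually sharp. Fix $A>1$. Say that a neuron has *bounded gain* if for every $u$ there is a number $j(u)\ge0$ such that
$$j(u)(v-v')^2\le b(v,v')\le A\,j(u)(v-v')^2\qquad\text{for }v,v'\in[u-1,u+1].\tag{7}$$
A logistic unit with weight vector of norm at most $W$ satisfies (7) with $A=e^{2W}$. Monotonicity is not required in this section.

Let $\kappa$ be the dimension of the span of the vectors $\nabla L(x)$, $x\in\mathbb R^K$. When the mean exists,
$$\kappa=\operatorname{rank}\,E\,F_{\rm cat}(X).$$

**Result 2.** *If $L$ is real analytic, every one-layer code satisfying (7) and $\mathcal C\le D$ has $I[X,R]\ge(\frac\kappa2-o(1))\ln(1/D)$. For any two Gaussian categories, the infimum over such codes is*
$$\frac\kappa2\ln\frac1D+O(1).\tag{8}$$
*The error terms depend on $A$, but not on the number of neurons.*

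The proof is in Appendix A. A direction that is discriminant somewhere has to be encoded everywhere. For equal covariances and distinct means, $\kappa=1$ and one layer is as good as two. If $\Sigma_-^{-1}-\Sigma_+^{-1}$ is invertible, then $\kappa=K$. The layer then retains as much as is needed to describe the whole stimulus to precision $\sqrt D$.

## 5. One hidden layer with arbitrary weights

### 5.1 Main result

Let $\mathcal I_1(D)$ be the infimum of $I[X,R]$ over all one-layer codes of monotone neurons with $\mathcal C\le D$. There is no restriction on width, gains or noise levels. This class is invariant under affine changes of the stimulus, so we may assume (1).

**Result 3.** *For nested Gaussian categories in the plane and all small $D$,*
$$\ln\frac1D-\ln\ln\frac1D-C\ \le\ \mathcal I_1(D)\ \le\ \ln\frac1D-\ln\ln\frac1D+C\ln\ln\ln\frac1D.\tag{9}$$
*The upper bound is reached by threshold units, and also by logistic units.*

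Equivalently, with a budget of $I$ nats, the best cost is of order $e^{-2I}$ for two layers and $e^{-I}I^{-1+o(1)}$ for one layer. By (8), the saving $\ln\ln(1/D)$ is not available at bounded gain.

### 5.2 Origin of the two terms

We give here the picture behind the proofs, which are in Appendices B and C. Put $\delta=\sqrt D$. The layer must measure $|x|$ to precision $\delta$. A neuron that does so at $x$ responds identically along the tangent line through $x$. Further along this line it is oblique to the circles, and measures the polar angle. If such lines are evenly spread, the angle is also encoded to precision $\delta$. This gives the leading term $2\ln(1/\delta)$.

However, the lines can be tilted slightly, so that they are evenly spread where they are needed and bunched together elsewhere. This is the phenomenon behind Davies' covering theorem [14]. We use a quantitative form of the classical Venetian blind construction (see Ref. [15]). Bunching gains a factor of about $\ln(1/\delta)$, as for Kakeya sets [16,17]. A typical response then locates the stimulus in a cell of size about $\delta\times\delta\ln(1/\delta)$.

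The lower bound must exclude any better arrangement, including noisy ones. We consider the set of stimuli at which oblique neurons are weak. Through most of its points passes a nearly tangent line that mostly avoids the set. A Fourier argument shows that such a set is small. It combines a maximal estimate of Córdoba's type [16] with a positivity argument in the manner of Kamae and Mendès France [18]. The case of exactly tangent lines is a variant of the continuous Sárközy problem [19].

### 5.3 Higher dimensions

**Result 4.** *For nested Gaussian categories in any dimension $K\ge2$,*
$$\Big(\frac{K+1}4-o(1)\Big)\ln\frac1D\ \le\ \mathcal I_1(D)\ \le\ \frac K2\ln\frac1D+C.\tag{10}$$

The upper bound is the construction of Appendix A. The lower bound is proved in Appendix D. It rests on the fact that the stimuli confused by a monotone layer form essentially convex sets. A convex subset of a spherical shell of thickness $\delta$ has volume $O(\delta^{(K+1)/2})$.

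## 6. Discussion

The matching law $F_{\rm code}\propto F_{\rm cat}$ asks for sensitivity in one direction and invariance in the others. For the curved boundaries studied here, one layer can supply the sensitivity at any accuracy, but the invariance requires a second layer. Width cannot replace that layer. The estimate (A1) below also makes a qualitative prediction. In a first stage of smooth neurons, accurate coding of a curved boundary forces fine discrimination *along* the boundary.

Several questions remain. For $K\ge3$ and unbounded gain, we have not determined the coefficient within the range (10). In the plane, a gap of order $\ln\ln\ln(1/D)$ is left. All the one-layer lower bounds use independent noise, and Results 3 and 4 use monotonicity. Finally, the construction of Appendix C needs extremely small $D$. It identifies the limit of what one layer can do, and we do not suggest that training finds it.

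# Appendices

## A. Bounded gain: Proof of Result 2

### A.1 Lower bound

Let $\Pi$ be the orthogonal projection onto the span of the $\nabla L(x)$, so that $p(x)=p(\Pi x)$. Tile the space by cubes of diameter one. For a cube $Z$ with center $z$, put $F_Z=\sum_ij_i(w_i\cdot z)w_iw_i^{\mathsf T}$. By (7),
$$h^{\mathsf T}F_Zh\le B(x,x+h)\le A\,h^{\mathsf T}F_Zh$$
whenever $x$ and $x+h$ are within distance one of $z$.

If $\Pi h\ne0$, the analytic function $h\cdot\nabla p$ does not vanish identically on $Z$. By Taylor expansion, there are $c_Z>0$ and $h_0\le1/2$ such that
$$\int_Z(p(x+h)-p(x))^2dx\ge c_Z|\Pi h|^2\qquad\text{for }|h|\le h_0 .$$
If $h^{\mathsf T}F_Zh+|h|^2/h_0^2\le1$, then $\rho(x,x+h)\ge e^{-A}$ on $Z$, and (3) gives $|\Pi h|^2\le C_ZD$. By homogeneity, for all $h$,
$$h^{\mathsf T}F_Zh\ge\frac{|\Pi h|^2}{C_ZD}-\frac{|h|^2}{h_0^2}.\tag{A1}$$
Inserting this in (4) and doing the Gaussian integral gives
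$$I[X,R\,|\,X\in Z]\ge\tfrac\kappa2\ln(1/D)-C_Z'.$$
Summing over finitely many cubes of total probability close to one proves the first statement.

For Gaussian categories, $L(x+h)-L(x)=h\cdot\nabla L(x+h/2)$ is affine in $x$. For $|h|\le1/2$, its $L^2(Z)$ norm is at least $c|\Pi h|/(1+|z|)$. Moreover, $P$ and $p(1-p)$ are at least $e^{-C(1+|z|^2)}$ within distance one of $z$. We can therefore take $h_0=1/2$ and $C_Z'\le C(1+|z|^2)$. Summing over all cubes gives the lower bound in (8).

### A.2 Upper bound

For Gaussian categories, $L$ is a polynomial of degree at most two in $\kappa$ orthonormal coordinates. Assign to each coordinate $u$ a group of $n$ logistic units firing with probability $a=1/(1+e^{-Wu})$, where $e^{2W}=A$. By Ref. [12], $I[X,R]\le\frac\kappa2\ln n+C$.

If $k$ units of the group fire, put $\hat a=(k+1)/(n+2)$ and invert the logistic function to get $\hat u$. Then
$$W|\hat u-u|\le|\hat a-a|\Big(\frac1a+\frac1{1-a}+\frac1{\hat a}+\frac1{1-\hat a}\Big).$$
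The binomial moments satisfy $E|\hat a-a|^8\le Cn^{-4}$ and $E\hat a^{-8}\le Ca^{-8}$, and likewise for $1-\hat a$. Hence $E[(\hat u-u)^4\,|\,u]\le Ce^{C|u|}n^{-2}$. Substituting the $\hat u$ into $L$ and using (5) gives $\mathcal C\le C/n$. ∎

## B. Lower bound in the plane

Write $x=e^{s+i\phi}$ and $d\mu=ds\,d\phi$. This measure is invariant under rotations and dilations. Consider the annuli $\Omega=\{0\le s\le1\}$ and $\Omega^*=\{-1\le s\le2\}$. In Secs. B.1–B.3 all constants are absolute.

### B.1 Averages along nearly tangent lines

Put $g(t)=-\ln\cos t$. The line through $(s,\phi)$ whose normal has angle $\phi+\alpha$ consists of the points $(s+g(t-\alpha)-g(\alpha),\,\phi+t)$. For $0<t_0<1$ define
$$M_\alpha f(s,\phi)=\int_{t_0}^1f\big(s+g(t-\alpha)-g(\alpha),\,\phi+t\big)\,t^{\gamma-1}dt .$$
Let $f$ be the indicator of a measurable set $E\subset\Omega$. Let $f_\epsilon$ be its convolution in $s$ with the triangular probability density $\psi$ on $[-\epsilon,\epsilon]$.

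**Lemma.** *There is $\gamma\in(0,1/4]$ such that, for $0<\epsilon,\theta\le1/4$,*
$$\int_EM_0f_\epsilon\,d\mu\ge c\,\mu(E)^2-Ct_0^\gamma\,\mu(E),\tag{B1}$$
$$\int_E\sup_{|\alpha|\le\theta}|M_\alpha f_\epsilon-M_0f_\epsilon|\,d\mu\le Ct_0^{-1}\sqrt{\theta\ln(1/\epsilon)}\;\mu(E).\tag{B2}$$

*Proof.* The operator $M_\alpha$ is a convolution on the cylinder, with multiplier
$$m_\alpha(\zeta,n)=\int_{t_0}^1e^{i[nt+\zeta(g(t-\alpha)-g(\alpha))]}\,t^{\gamma-1}dt,\qquad\zeta\in\mathbb R,\ n\in\mathbb Z .$$
We use van der Corput's lemma (Ref. [20], Ch. VIII). On an interval, $|\int e^{i\Phi}|\le C\lambda^{-1/2}$ if $|\Phi''|\ge\lambda$, and $|\int e^{i\Phi}|\le C/\lambda$ if $\Phi'$ is monotone and $|\Phi'|\ge\lambda$. An amplitude multiplies these bounds by its supremum plus its total variation. Note that $g''\ge1$, and that $g\le t^2$ and $g'\le2t$ on $[0,1]$.

*Proof of (B1).* Replacing $t_0$ by $0$ changes $M_0$ by an operator of norm at most $t_0^\gamma/\gamma$. So take $t_0=0$. Put $\Phi=nt+\zeta g(t)$ and $\sigma=1/\max(1,|n|,|\zeta|^{1/2})$. On $[0,\sigma/2]$ we have $|\Phi|\le3/4$. This interval contributes at least $\sigma^\gamma/(4\gamma)$ to $\operatorname{Re}m_0$.

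For $\sigma/2\le t\le1$ we claim that $|\int_0^te^{i\Phi}|\le C\sqrt{\sigma t}$. This is trivial if $\sigma=1$, and follows from the second derivative bound if $\sigma=|\zeta|^{-1/2}$. If $\sigma=1/|n|$, use the first derivative bound when $|n|\ge4|\zeta|t$, and the second derivative bound otherwise.

Integrating by parts, the interval $[\sigma/2,1]$ contributes at most $C\sigma^\gamma$ in modulus, uniformly in $\gamma\le1/4$. For a small enough $\gamma$ we conclude that
$$\operatorname{Re}m_0(\zeta,n)\ge\sigma^\gamma>0\quad\text{for all }\zeta,n .$$
Also $\hat\psi(\zeta)=[\sin(\epsilon\zeta/2)/(\epsilon\zeta/2)]^2\ge0$. Every frequency therefore contributes a nonnegative amount in Plancherel's formula. For $n=0$ and $|\zeta|\le1$ we have $|\hat f|\ge\mu(E)\cos1$. These frequencies give $c\,\mu(E)^2$.

*Proof of (B2).* The second derivative bound gives
$$|m_\alpha|\le Ct_0^{-1}(1+|\zeta|)^{-1/2},\qquad|\partial_\alpha m_\alpha|\le Ct_0^{-1}(1+|\zeta|)^{1/2}.$$
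Split $f_\epsilon=\sum_{j\ge0}f^j$ according to $2^j\le1+|\zeta|<2^{j+1}$. The series converges uniformly, since $\hat\psi$ is integrable. The function $u_\alpha=(M_\alpha-M_0)f^j$ vanishes at $\alpha=0$, so
$$\sup_{|\alpha|\le\theta}|u_\alpha|^2\le2\int_{-\theta}^\theta|u_\alpha|\,|\partial_\alpha u_\alpha|\,d\alpha .$$
Cauchy–Schwarz and Plancherel give $\|\sup_\alpha|u_\alpha|\|_2\le Ct_0^{-1}\sqrt\theta\,\|f^j\|_2$. Since $\hat\psi\le\min(1,4/(\epsilon\zeta)^2)$, orthogonality gives $\sum_j\|f^j\|_2\le C\sqrt{\ln(1/\epsilon)}\,\|f\|_2$. Pairing with $f$ proves (B2). ∎

### B.2 Oblique neurons are present at most stimuli

Consider a monotone one-layer code and a function $\tilde\tau\ge0$ such that
$$\rho(x,x')\,|s-s'|\le\tilde\tau(x)+\tilde\tau(x')\ \text{ on }\Omega^*,\qquad\int_{\Omega^*}\tilde\tau^2d\mu\le\delta^2.\tag{B3}$$
Assume that $\delta$ is small, and put $\ell=1+\ln^+(1/\delta)$. Let $k_0$ be a large constant and $k_*=\lfloor\frac14\log_2(1/\delta)\rfloor$. For $k_0\le k\le k_*$ set
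$$\epsilon=2^k\delta,\qquad\theta=2^{-k}/\ell,\qquad m=\lfloor2^{k/2}\rfloor,\qquad t_0=2^{-k/4}.$$
Call neuron $i$ *aligned* at $x$ if the angle between the lines $\mathbb Rw_i$ and $\mathbb Rx$ is at most $\theta$, and *oblique* otherwise. Define its local strength $a_i(x;\epsilon)=b_i(w_i\cdot x-\epsilon,\,w_i\cdot x+\epsilon)$, and let
$$E_k=\Big\{x\in\Omega:\ \sum_{i\text{ oblique at }x}a_i(x;6\epsilon)<3k\Big\}.$$
We show that
$$\mu(E_k)\le C\,2^{-\gamma k/4}.\tag{B4}$$

*Selecting aligned neurons.* Cut the radial segment from $x$ to $e^\epsilon x$ into $m$ steps of equal length in $s$. If a step has $B<1$, then by (B3) the values of $\tilde\tau$ at its ends sum to at least $2^{k/2}\delta/e$. For each step this happens on a set of $x$ of measure at most $C2^{-k}$. By Markov's inequality, at least half of the steps have $B\ge1$, except on a set of measure $C2^{-k}$. Remove that set from $E_k$ and call the remainder $E$.

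The segment has length at most $3\epsilon$. By (2), $\sum_ia_i(x;3\epsilon)\ge m/2$ on $E$. Since $3k\le m/4$, aligned neurons contribute at least $m/4$ to this sum. Normalizing the numbers $\min(a_i(x;3\epsilon),m/4)$, we obtain probabilities $q_i(x)$ on the aligned neurons with
$$q_i(x)\le\frac4m\,a_i(x;3\epsilon).$$

*Following their lines.* For an aligned neuron, let $\alpha=\alpha_i(x)\in[-\theta,\theta]$ be the angle from $\mathbb Rx$ to $\mathbb Rw_i$. Fix $t\in[t_0,1]$ and $|\xi|\le\epsilon$, and set
$$z_i(x)=\big(s+g(t-\alpha)-g(\alpha)+\xi,\ \phi+t\big).$$
Since $\alpha$ depends only on $\phi$, the map $z_i$ is injective and preserves $\mu$. Neuron $i$ is oblique at $z_i(x)$, because $t_0>2\theta$. If $z_i(x)\in\Omega$, then $|w_i\cdot z_i(x)-w_i\cdot x|\le3\epsilon$, and hence $a_i(x;3\epsilon)\le a_i(z_i(x);6\epsilon)$. Changing variables for each neuron separately, with $f=1_E$,
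$$\int_E\sum_iq_i(x)f(z_i(x))\,d\mu\le\frac4m\int_E\sum_{i\text{ oblique at }z}a_i(z;6\epsilon)\,d\mu(z)\le\frac{12k}m\,\mu(E).$$

Integrate against $t^{\gamma-1}dt\,\psi(\xi)d\xi$. The left side becomes $\int_E\sum_iq_iM_{\alpha_i}f_\epsilon\,d\mu$. The lemma then gives
$$c\,\mu(E)^2\le C\Big(\frac km+t_0^\gamma+t_0^{-1}\sqrt{\theta\ell}\Big)\mu(E)\le C\,2^{-\gamma k/4}\mu(E).$$
This proves (B4).

### B.3 Decay of the overlap along circles

Put $V(x)=\int_{-\pi}^\pi\rho(x,xe^{i\varphi})\,d\varphi$. We show that (B3) implies
$$\mu\{x\in\Omega:V(x)>\lambda\delta\ell\}\le C\lambda^{-c}\qquad(\lambda\ge1).\tag{B5}$$
Since $V\le2\pi$, it suffices to treat small $\delta$.

*Small angles.* Let $\varphi_k=20\epsilon/\theta=20\cdot4^k\delta\ell$. Suppose that $z=xe^{i\varphi_k}\notin E_k$ and $2\varphi_k\le\varphi\le\delta^{1/3}$. We have $\delta^{1/3}\le\theta/2$. So for a neuron oblique at $z$, the input $w_i\cdot xe^{it}$ is monotone for $0\le t\le\varphi$, with speed at least $\theta/3$. It moves by at least $6\epsilon$ on each side of $z$. Thus $B(x,xe^{i\varphi})\ge3k$, and $\rho\le16^{-k}$. Negative angles are symmetric.

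By (B4), outside a set of measure $C2^{-\gamma k/4}$, we have $xe^{\pm i\varphi_j}\notin E_j$ for all $k\le j\le k_*$. For such $x$,
$$\int_{|\varphi|\le\delta^{1/3}}\rho\,d\varphi\le4\varphi_k+4\sum_{k\le j<k_*}\varphi_{j+1}16^{-j}+2\cdot16^{-k_*}\le C4^k\delta\ell .$$

*Large angles.* Since $\cos(\varphi/2)\le e^{-\varphi^2/8}$, the chord from $1$ to $e^{i\varphi}$ contains a point $\omega$ with $\ln|\omega|=-\varphi^2/10$. By (2) and (B3),
$$\rho(x,xe^{i\varphi})\le\rho(x,x\omega)\,\rho(x\omega,xe^{i\varphi})\le C\varphi^{-4}\big[\tilde\tau(x)^2+\tilde\tau(x\omega)^2+\tilde\tau(xe^{i\varphi})^2\big].$$
The integral over $x\in\Omega$ and $|\varphi|\ge\delta^{1/3}$ is at most $C\delta$. So this part of $V$ exceeds $4^k\delta$ on a set of measure at most $C4^{-k}$.

Together, these bounds prove (B5) for $\lambda\le\delta^{-1/2}$. The set in (B5) shrinks as $\lambda$ grows, and is empty for $\lambda>2\pi/\delta$. Halving $c$ therefore gives (B5) for all $\lambda$.

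### B.4 Application to Gaussian categories

For $j\in\mathbb Z$ put $\Gamma_j=C(1+|j|+e^{2j})$. On $e^j\Omega^*$, the density $|x|^2P(x)$ of $X$ with respect to $\mu$ lies between $e^{-\Gamma_j}$ and $e^{\Gamma_j}$. So does $dp/ds=p(1-p)|x|^2$. Also $\sum_jP(e^j\Omega)\,\Gamma_j<\infty$.

Rescale by $e^{-j}$. By (3), condition (B3) holds with $\tilde\tau=e^{\Gamma_j}\tau$ and $\delta=e^{2\Gamma_j}\sqrt D$. The corresponding $\ell$ is at most $\ln(1/D)$. The conditional density of $X$ on $e^j\Omega$ is at most $e^{2\Gamma_j}$. Integrating the tail bound (B5) gives
$$E[\ln V(X)\,|\,X\in e^j\Omega]\le\ln\big(\sqrt D\,\ln(1/D)\big)+C\Gamma_j .$$
The density of the angle given the radius is also at most $e^{2\Gamma_j}$. Applying (4) on each circle and averaging,
$$I\big[X,R\,\big|\,|X|\big]\ge\tfrac12\ln(1/D)-\ln\ln(1/D)-C .$$
Adding the bound (6) on $I[\,|X|,R\,]=I[p(X),R]$ gives the lower bound in (9). ∎

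## C. Upper bound in the plane

We use threshold units. Each unit is a line, a response is a convex cell of the arrangement, and $I[X,R]$ is the entropy $\mathcal H[R]$. Logistic units of large gain reproduce the law of $(Y,R)$ as closely as desired. Since $I[X,R]\le\mathcal H[R]$ for them too, the bound extends to logistic units.

For small $\delta$ set
$$\ell=\ln(1/\delta),\quad\Lambda=\ln\ell,\quad\eta=\Lambda^3/\ell,\quad\theta=\Lambda^7/\ell,\quad q=\lceil\ell^5\rceil .$$

### C.1 Venetian blinds

**Lemma.** *In Cartesian coordinates $(u,t)$, there is a family of at most $C\Lambda/\delta$ lines $u=a+vt$, with $|v|\le\ell^{-3}$, such that:*

*(i) for $|t|\le\theta$, every $u\in[-2\Lambda,2\Lambda]$ is within $\delta/2$ of some $a+vt$;*

*(ii) for $2\theta\le|t|\le\Lambda$, the set of $u$ within $\sqrt\delta$ of some $a+vt$ has length at most $C\Lambda\eta$.*

*Proof.* List the numbers $\pm(1+\eta)^{-i}/(2\theta)$, $0\le i\le3\Lambda/\eta$, in increasing order as $\nu_1,\dots,\nu_n$. For each $t$ as in (ii), some $j$ satisfies $|1-\nu_jt|\le\eta$. For $|t|\le\theta$, all the numbers $1-\nu_jt$ lie in $[1/2,3/2]$. Since $n\le C\ell/\Lambda^2$, we have $q^n=\delta^{-o(1)}$.

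A *fan of stage $j$* with central line $u=a+vt$ is the set of lines
$$u=a+vt+\xi(1-\nu_jt),\qquad|\xi|\le h_j .$$
At stage one, take $h_1=4\Lambda/q$ and $q$ fans. Their central lines have $v=0$ and pass through the midpoints of $q$ equal parts of $[-2\Lambda,2\Lambda]$.

To pass to the next stage, cut the range of $\xi$ in each fan into $q$ equal parts. The line at the midpoint of each part becomes the central line of a new fan, with
$$h_{j+1}=\big[1+2\theta(\nu_{j+1}-\nu_j)\big]\,h_j/q .$$
For $|t|\le\theta$, the bracket is at least $(1-\nu_jt)/(1-\nu_{j+1}t)$. So at every stage the fans cover $[-2\Lambda,2\Lambda]$ at each such $t$. The product of all the brackets is at most $e^2$, so $q^jh_j\le C\Lambda$.

In each fan of stage $n$, keep a grid of values of $\xi$ with mesh at most $\delta/2$, including the endpoints. This gives at most $C\Lambda/\delta$ lines and proves (i). Their slopes are at most $\sum_jh_j/(2\theta)\le\ell^{-3}$.

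For (ii), choose $j$ with $|1-\nu_jt|\le\eta$. At this $t$, every final line is within
$$\eta h_j+\sum_{i>j}h_i\big(1+\Lambda/(2\theta)\big)\le2\eta h_j$$
of the central line of its ancestor of stage $j$. The length in (ii) is thus at most $2q^j(2\eta h_j+\sqrt\delta)\le C\Lambda\eta$. ∎

### C.2 The code and its cost

Let $J=\lceil10\Lambda/\theta\rceil$ and $\alpha=\pi/J$, so that $\alpha$ is of order $\Lambda^6/\ell$. The *inner* units are the $J$ copies of the above family rotated by $0,\alpha,\dots,(J-1)\alpha$. Each copy has its own coordinates $(u,t)$, and we call its $u$-axis simply its axis.

The *outer* units test whether $w\cdot x>r$. Here $w$ runs over a $\delta$-net of the unit circle with $O(1/\delta)$ points, and $r$ runs over the multiples of $\delta$ in $(\Lambda,\ell]$. These units are silent on the disk $|x|\le\Lambda$.

Let $|x|\le3\Lambda/2$, and let $e,e'$ be unit vectors along the two adjacent axes enclosing $x$. In both frames $|t|\le\theta/2$ at $x$. Suppose that $x+h$ is in the same cell, with $|h|\le10\delta/\alpha$. If $|h\cdot e|>2\delta$, take the line that (i) provides near the average of the two values of $u$. Its slope is at most $\ell^{-3}$, so it separates the two points, a contradiction.

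Hence $|h\cdot e|\le2\delta$, and likewise $|h\cdot e'|\le2\delta$. This forces $|h|\le5\delta/\alpha$. By convexity, these bounds hold on the whole cell. There,
$$|L(x+h)-L(x)|\le|x|\,(2\delta+\alpha|h|)+|h|^2\le C\Lambda\delta .$$

If a cell does not meet the disk of radius $3\Lambda/2$, estimate $|x|$ by the largest $r$ among the active outer units. The error is at most $2\delta$ for $|x|\le\ell$, and at most $|x|$ always. By (5) and the Gaussian tails,
$$\mathcal C\le C\Lambda^2\delta^2+E\big[|X|^4;\,|X|>\ell\big]\le C\Lambda^2\delta^2.\tag{C1}$$

### C.3 Entropy of the response

There are at most $\delta^{-C}$ cells, and $P(|X|>\Lambda)\le1/\ell$. So the region $|x|>\Lambda$ contributes $O(1)$ to the entropy. From now on, all expectations are restricted to $|x|\le\Lambda$.

Assign to $x$ its nearest axis. In that frame, take the box containing $x$ in the grid with steps $\delta$ in $u$ and $\delta/\alpha$ in $t$. The number of possible pairs (axis, box) is at most $C\Lambda^2\alpha/\delta^2$. If $N(x)$ inner lines meet the box, they cut it into at most $(1+N)^2$ cells. Therefore
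$$\mathcal H[R]\le2\ell-\ln\ell+C\ln\Lambda+2E\ln(1+N).\tag{C2}$$

A line meeting the box passes within $2\delta/\alpha$ of $x$. There are at most $CJ\Lambda/\delta$ inner lines, and $P$ is bounded. So $EN\le C\Lambda^2J/\alpha\le\ell^2$.

Call $x$ *exceptional* if $|x|<1/\Lambda$, or if in some frame it has $|t|\ge2\theta$ and lies in the set of (ii). This has probability
$$p_0\le C\Lambda^{-2}+CJ\Lambda^2\eta\le C/\Lambda .$$
By Jensen's inequality, exceptional points contribute at most $p_0\ln(1+\ell^2/p_0)=O(1)$ to $E\ln(1+N)$.

If $x$ is not exceptional, any line meeting its box belongs to a frame in which $|t|<2\theta$. The axis of that frame makes an angle at most $C\theta\Lambda\le C\Lambda^2\alpha$ with the axis of the box. The line thus passes within $C\Lambda^2\delta$ of $x$. For a given line, such points have area at most $C\Lambda^2\delta\theta$. Summing over lines, nonexceptional points contribute at most $CJ\Lambda^3\theta\le C\Lambda^4$ to $EN$. They therefore contribute $O(\ln\Lambda)$ to $E\ln(1+N)$.

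Now (C2) gives $\mathcal H[R]\le2\ell-\ln\ell+O(\ln\Lambda)$. Choose $\delta$ so that the right side of (C1) equals $D/2$. This gives the upper bound in (9). ∎

## D. Lower bound in higher dimensions

### D.1 A distance with nearly convex balls

Let $\tilde b_i(u,v)$ be the supremum of $\sum_k\big(1-e^{-b_i(u_{k-1},u_k)}\big)$ over subdivisions of the interval between $u$ and $v$. Up to a constant factor, $\tilde b_i^{1/2}$ is the 2-variation seminorm of the path $u\mapsto\sqrt{Q_i(\cdot|u)}$ in $L^2$. It follows that
$$d(x,x')=\Big(\sum_i\tilde b_i(w_i\cdot x,\,w_i\cdot x')\Big)^{1/2}$$
satisfies the triangle inequality. By construction, $d^2$ is superadditive along lines and $\rho\ge1-d^2$. By (2), $\rho\le e^{-d^2}$.

Fix the ball $\Omega=\{|x|\le r_0\}$ and a small $\epsilon>0$. Constants may now depend on both. Write $|\cdot|$ for volume, and put $U(x,T)=\{x'\in\Omega:d(x,x')\le T\}$. The convex hull of $U(x,T)$ lies in $U(x,aT)$, where $a=\sqrt{K+1}$. Indeed, a point $z$ of the hull is a convex combination of $K+1$ points $z_k$ of $U(x,T)$. For each neuron, $w_i\cdot z$ lies between $w_i\cdot x$ and one of the $w_i\cdot z_k$.

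Put $\delta=D^{1/2-\epsilon}$ and $G=\{x\in\Omega:\tau(x)\le\delta\}$. By (3), $|\Omega\setminus G|\le CD^{2\epsilon}$. Also by (3), two points of $G$ whose log odds differ by at least $C\delta$ have $d^2\ge1/2$.

### D.2 Volume of convex sets

Let $Z\subset\Omega$ be convex, with $d$-diameter at most $\Delta\ge1$. Suppose that $Z$ contains a point $x$ with $|x|\ge1/r_0$, and that $|Z\cap G|\ge|Z|/2>0$. We claim that
$$|Z|\le C(\Delta^2\delta)^{(K+1)/2}.\tag{D1}$$

On any segment in $Z$, superadditivity allows at most $2\Delta^2+1$ points of $G$ with $C\delta$-separated values of $L$. The values of $L$ at the points of $G$ on the segment thus form a set of length at most $C\Delta^2\delta$.

Consider the segments from $x$ to the boundary of $Z$. Those on which $G$ has relative length at least $1/(4K)$ sweep out at least a quarter of $Z$. A quadratic polynomial maps such a subset onto a set of length at least $c$ times its oscillation on the segment. So $|L-L(x)|\le C\Delta^2\delta$ on a quarter of $Z$.

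For a quadratic polynomial $f$ and a subset $S$ of a convex body $Z$, the Remez inequality [21] states that $\sup_Z|f|\le(4K|Z|/|S|)^2\sup_S|f|$. The bound on $L-L(x)$ therefore holds on all of $Z$. Applying it at $x+h\in Z$ and at $x+h/2$ gives $|h|^2+|x\cdot h|\le C\Delta^2\delta$. This proves (D1).

### D.3 Covering argument

Put $T_j=(2a)^j\sqrt{K\ln(1/D)}$ and $m=\lceil K/\epsilon\rceil$. Let $v$ be the right side of (D1) for $\Delta=T_m$. Let $E$ be the set of $x\in\Omega$ with $|x|\ge1/r_0$ and $|U(x,T_0)|>v$. For small $D$ we have $v>D^K|\Omega|$. So each $x\in E$ has an index $j<m$ with
$$|U(x,T_{j+1})|\le D^{-\epsilon}\,|U(x,T_j)| .$$

For each $j$, choose a maximal family of such points whose balls $U(x,aT_j)$ are disjoint. The corresponding balls $U(x,T_{j+1})$ cover all the points with index $j$. The convex hulls of the chosen $U(x,T_j)$ are disjoint and have volume greater than $v$. By (D1), more than half of each hull lies outside $G$. Thus $E$ is covered by a set of volume at most $2mD^{-\epsilon}|\Omega\setminus G|\le CD^\epsilon$.

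For $x\in\Omega\setminus E$ with $|x|\ge1/r_0$,
$$\int_\Omega\rho(x,x')\,dx'\le v+D^K|\Omega|\le2v .$$
Apply (4) conditionally on $X\in\Omega$. The other values of $x$ contribute nonnegative terms, so
$$I[X,R]\ge\Big[P(1/r_0\le|X|\le r_0)\,\frac{K+1}2\Big(\frac12-\epsilon\Big)-o(1)\Big]\ln\frac1D .$$
Letting $\epsilon\to0$ and $r_0\to\infty$ gives the lower bound in (10). ∎
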